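# Subexponential Stability and Generalization Bounds for Bilevel Programming in Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled differentiation tunes hyperparameters by differentiating through $K$ steps of training. For a nonconvex training loss, the known bound on its generalization gap grows like $(1+\eta\gamma_\varphi)^{2K}$, and this growth is attained. We show that it does not survive a polynomially small Gaussian perturbation of the inner iterates. With inner gradient descent at a standard constant learning rate, the factor becomes $\exp(\tilde O(K^{3/4}))$. No convexity, strict saddle or additional smoothness condition is needed. A matching construction shows that the exponent $3/4$ is optimal, already for the generalization gap itself. We also treat inner stochastic gradient descent, and show that at every inner learning rate the exponent $2K$ drops to at most $K$, up to a polynomial factor.

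## 1 Introduction

Hyperparameter optimization (HO) is often posed as a bilevel problem: an inner level fits a model to training data, and an outer level adjusts the hyperparameters on validation data. *Unrolled differentiation* (UD) [5, 11] replaces the inner level by $K$ gradient steps and backpropagates through them. Since the outer level descends the validation loss directly, it can overfit.

Bao, Wu, Li, Zhu and Zhang [1] quantified this effect. For $T$ outer steps of stochastic gradient descent (SGD) with learning rates at most $c/t$, they bounded the expected gap on $m$ validation samples by $\tilde O(T^\kappa/m)$. The prefactor and the exponent $\kappa$ are both governed by $c\,\Gamma$, where

$$\Gamma=O\big((1+\eta\gamma_\varphi)^{2K}\big). \tag{1}$$

Here $\eta$ is the inner learning rate and $\gamma_\varphi$ is the smoothness of the inner loss. Wang et al. [18] later proved stability lower bounds showing that the existing analysis of UD is tight. To our knowledge, all bounds that avoid exponential growth in $\eta K$ impose some form of convexity on the inner loss. We address two questions:

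- *Can the exponential growth be removed for a general nonconvex inner loss?*
- *If so, what is the correct rate?*

For UD exactly as stated, the first answer is no (Proposition 1). However, the counterexample keeps the inner iterates balanced on an unstable critical point. We therefore study *perturbed UD*, which adds Gaussian noise of inverse-polynomial size to each inner step.

Our first contribution is a stability theorem for perturbed UD (Theorem 1). It has the same form as the main theorem of [1]. It depends on the *mean* expansion of the inner trajectory, whereas (1) is the *square of the worst* expansion. This alone halves the exponent in (1).

Our second and main contribution bounds that mean (Theorem 2). For inner gradient descent (GD), it replaces (1) by

$$\Gamma=\exp\big(\tilde O((\eta K)^{3/4})\big), \tag{2}$$

where $\tilde O$ hides one logarithm of $K$ and of the model dimension. The same rate holds for inner SGD with $\eta\le K^{-1/2}$.

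Our third contribution is a lower bound $\Gamma=\exp(\Omega((\eta K)^{3/4}))$ (Theorem 3). It concerns the generalization gap, so it also applies to analyses that do not use stability.

## 2 Problem Formulation

Let $Z$ be the data space, $\Lambda\subseteq\mathbb R^d$ a closed convex set of hyperparameters, and $\theta\in\mathbb R^p$ the model parameter. A training set $S^{tr}$ of size $n$ determines inner losses $\varphi_1,\dots,\varphi_n$, which are functions of $(\lambda,\theta)$. Their average is $\Phi$. The validation set $S^{val}=(z_1,\dots,z_m)$ is i.i.d. from $D^{val}$ and independent of $S^{tr}$. For an outer loss $\ell$, put

$$R(\lambda,\theta)=\mathbb E_{z\sim D^{val}}\,\ell(\lambda,\theta,z),\qquad \hat R^{val}(\lambda,\theta)=\frac1m\sum_{i=1}^m\ell(\lambda,\theta,z_i).$$

The bilevel problem is to minimize $\hat R^{val}(\lambda,\theta)$ with $\theta$ a minimizer of $\Phi(\lambda,\cdot)$. A randomized HO algorithm $\mathbf A$ returns a pair $(\lambda,\theta)$. Its generalization gap is

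$$\mathrm{gap}=\mathbb E\big[R(\mathbf A(S^{tr},S^{val}))-\hat R^{val}(\mathbf A(S^{tr},S^{val}))\big].$$

**Definition 1** ([1]). $\mathbf A$ is *$\beta$-uniformly stable on validation in expectation* if

$$\mathbb E_{\mathbf A}\big[\ell(\mathbf A(S^{tr},S^{val}),z)-\ell(\mathbf A(S^{tr},S'^{val}),z)\big]\le\beta$$

for every $S^{tr}$, every $z$, and all $S^{val},S'^{val}$ that differ in at most one sample.

By [1, Theorem 1], this property implies $|\mathrm{gap}|\le\beta$.

We fix $B\ge1$ and make the following assumptions on $\Lambda\times\mathbb R^p$, uniformly over the data. Derivatives are taken in $(\lambda,\theta)$ and measured in operator norm.

**Assumption 1.** $\ell$ is $C^2$ with values in $[0,1]$, and its derivatives of orders 1 and 2 are bounded by $B$.

**Assumption 2.** Each $\varphi_i$ is $C^3$, and its derivatives of orders 0 to 3 are bounded by $B$. In particular, $\|\nabla^2_{\theta\theta}\varphi_i\|\le\gamma_\varphi$ for some $\gamma_\varphi\le B$.

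These are the smoothness orders of [1], where the losses are given near a compact set that contains the iterates. Multiplying such losses by a smooth cutoff and normalizing $\ell$ gives our assumptions.

## 3 Approximate the Bilevel Problem with a Perturbed Inner Level

**Inner level.** Start from a deterministic or random $\bar\theta_0$ whose law does not depend on $\lambda$. With independent $\xi_k\sim N(0,I_p)$, compute

$$\theta_k=\bar\theta_k+\sigma\xi_k,\qquad \bar\theta_{k+1}=\theta_k-\eta\nabla_\theta\varphi_{j_k}(\lambda,\theta_k),$$

and return $\theta_K$. For SGD, the $j_k$ are independent and uniform on $\{1,\dots,n\}$. For GD, every $\varphi_i$ is replaced by $\Phi$. Write $\tau=\eta K$, and let $v$ be a uniform bound on

$$\|\nabla_\theta(\varphi_i-\Phi)\|\quad\text{and}\quad\|\nabla^2_{\theta\theta}(\varphi_i-\Phi)\|.$$

We can take $v=0$ for GD and $v\le2B$ for SGD.

A run is recorded by $\omega=(\bar\theta_0,(j_k)_{k<K},(\theta_k)_{k\le K})$, and $\mathbb E_\lambda$ denotes expectation over a run at $\lambda$. Set

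$$A_k=I-\eta\nabla^2_{\theta\theta}\varphi_{j_k}(\lambda,\theta_k),\qquad A_{k:i}=A_{k-1}\cdots A_i,\qquad A_{i:i}=I.$$

Ordinary backpropagation gives the hypergradient

$$G(\lambda,\omega,z)=\nabla_\lambda\ell(\lambda,\theta_K,z)+J^\top\nabla_\theta\ell(\lambda,\theta_K,z),\qquad J=-\eta\sum_{k<K}A_{K:k+1}\nabla^2_{\theta\lambda}\varphi_{j_k}(\lambda,\theta_k). \tag{3}$$

**Outer level.** At step $t=1,\dots,T$, draw a uniform validation index $i_t$ and a run $\omega_t$ at $\lambda_{t-1}$, both with fresh randomness. Update

$$\lambda_t=\Pi_\Lambda\big(\lambda_{t-1}-\alpha_tG(\lambda_{t-1},\omega_t,z_{i_t})\big),$$

where $\Pi_\Lambda$ is the Euclidean projection. Output $\lambda_T$ and the result of a fresh run at $\lambda_T$.

We call this algorithm *perturbed UD*. Setting $\sigma=0$ gives UD.

## 4 Main Results

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Assumptions 1 and 2 are in force throughout, and $C$ denotes constants that depend only on $B$.

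### 4.1 Stability and Generalization of Perturbed UD

**Definition 2.** The *expansion* of a run and the *mean expansion* of the inner level are

$$\mathcal E(\lambda,\omega)=\max_{0\le i\le i'\le k\le K}\|A_{K:k}\|\,\|A_{i':i}\|,\qquad M=\sup_{S^{tr},\,\lambda}\mathbb E_\lambda\mathcal E.$$

The two products involve disjoint steps, so

$$1\le\mathcal E\le(1+\eta\gamma_\varphi)^K\le e^{\gamma_\varphi\tau}. \tag{4}$$

**Theorem 1 (Uniform stability of perturbed UD).** *Let $\eta,\sigma>0$ and*

$$\Gamma=2B^2\Big(1+\frac{\eta\sqrt K}{\sigma}\Big)(1+B\tau)^2M.$$

*For arbitrary learning rates $\alpha_t\ge0$, perturbed UD is $\beta$-uniformly stable on validation in expectation with*

$$\beta=\frac1m\sum_{t=1}^T\min\Big\{1,\ \alpha_t\Gamma\prod_{k=t+1}^T(1+\alpha_k\Gamma)\Big\}. \tag{5}$$

*If $\alpha_t\le c/t$ and $\kappa=c\Gamma/(1+c\Gamma)$, then $\beta\le2T^\kappa/m$. If also $c\Gamma\le1$, then*

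$$\beta\le\frac{c\Gamma}{m}\left(\frac1\kappa\left(\Big(\frac{T}{c\Gamma}\Big)^\kappa-1\right)+1\right). \tag{6}$$

It remains to estimate $M$.

**Theorem 2 (Mean expansion of the inner level).** *If $\eta\le\min\{1,1/\gamma_\varphi\}$ and $0<\sigma\le1/(K\sqrt p)$, then*

$$\log M\le C\big(\tau^{3/4}+\sqrt v\,\eta^{1/4}\tau\big)\log\frac{eK}{\sigma}.$$

The idea for GD is as follows. The trajectory has length $O(\sqrt\tau)$, because the loss can only fall by a bounded amount. It can therefore be cut into $O(\tau^{3/4})$ pieces of radius $O(\tau^{-1/4})$ and duration $O(\tau^{1/4})$. On each piece the dynamics are nearly linear. A piece can expand by a factor $x$ only if the noise falls in a slab of width $O(1/x)$. Each piece thus contributes a factor $O(K/\sigma)$ to the mean.

Substituting (4) and Theorem 2 into Theorem 1 gives the following.

**Corollary 1.** *Take $\sigma=K^{-2}p^{-1/2}$. Then $|\mathrm{gap}|\le\beta$ for the $\beta$ of Theorem 1, and $\Gamma$ satisfies these bounds.*

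*(a) For GD or SGD with any $\eta$,*
$$\Gamma\le C(1+\tau)^3K^{3/2}\sqrt p\,(1+\eta\gamma_\varphi)^K.$$

*(b) Let $\eta\le\min\{1,1/\gamma_\varphi\}$. For GD, and for SGD with $\eta\le K^{-1/2}$,*
$$\log\Gamma\le C(1+\tau^{3/4})\log(eKp).$$

### 4.2 Comparison with UD

Let $L$ and $\gamma$ be the Lipschitz and smoothness constants of the unrolled loss. Formula (6) is the bound of [1, Theorem 2] for a loss of unit range, with both $2L^2$ and $(1-1/m)\gamma$ replaced by $\Gamma$. In [1, Theorem 3], these two quantities have order (1). The table compares the resulting bounds on $\log\Gamma$ as $K$ grows.

| Inner solver | UD [1] | Perturbed UD |
|---|---|---|
| GD, constant $\eta\le\min\{1,1/\gamma_\varphi\}$ | $O(K)$ | $\tilde O(K^{3/4})$ |
| SGD, $\eta=K^{-1/2}$ | $O(K^{1/2})$ | $\tilde O(K^{3/8})$ |
| GD or SGD, any constant $\eta$ | $2K\log(1+\eta\gamma_\varphi)+O(1)$ | $K\log(1+\eta\gamma_\varphi)+O(\log(Kp))$ |

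For a prescribed exponent $\kappa$, the admissible outer learning rate is proportional to $1/\Gamma$. With inner GD it therefore rises from $e^{-O(K)}$ to $e^{-\tilde O(K^{3/4})}$. The perturbed inner solver also keeps the usual stationarity guarantee; see (9).

Some change to the algorithm is necessary for any of these gains. The next example is a bounded analogue of the quadratic example of [18].

**Proposition 1.** *Let $\sigma=0$. There is a problem with $d=p=1$, $B=3$ and $\gamma_\varphi=1$ on which one outer step of size $\alpha$ satisfies, for all $\eta$, $K$ and $m$,*

$$\lim_{\alpha\to0}\frac{m\cdot\mathrm{gap}}{\alpha}=\frac14\big((1+\eta)^K-1\big)^2.$$

### 4.3 Optimality of the Exponent

**Theorem 3 (Lower bound).** *There are absolute constants $B,\tau_0,c_1>0$ with the following property. Let $\eta\le1/B$, $\tau\ge\tau_0$ and $0\le\sigma\le K^{-2}$. Then there exist a problem with $d=1$, $p=3$ and $v=0$ satisfying Assumptions 1 and 2, an initial point $\lambda_0$, and a learning rate $0<\alpha\le e^{-c_1\tau^{3/4}}$, such that one outer step gives, for every $m$,*

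$$|\mathrm{gap}|\ge\frac{\alpha}{m}\exp\big(c_1\tau^{3/4}\big).$$

For one outer step, (5) gives $|\mathrm{gap}|\le\alpha\Gamma/m$. Hence any constant $\Gamma$ for which (5) holds over this class is at least $\exp(c_1\tau^{3/4})$. Corollary 1(b) is therefore sharp up to the logarithmic factor in $\log\Gamma$.

## 5 Related Work

**Generalization in bilevel programming.** The setting and the bound we improve are due to Bao et al. [1], who build on Hardt et al. [7]. The closest later work is the stability lower bound of Wang et al. [18]. Zhang et al. [19] study first-order methods that do not differentiate through the inner loop. Chen et al. [3] analyze implicit differentiation, and Zhou et al. [20] analyze the bias and variance of hypergradients. Both use a strongly convex inner loss.

**Saddle points.** Unperturbed GD can take exponential time to leave saddle points [4], while perturbed GD leaves them quickly [8]. Lemma 4 adapts the two-trajectory argument of Jin et al. [8], which shows that the set of points stuck near a saddle is thin. Bounding movement by loss decrease is the "improve or localize" principle of [9]. We use these ideas to bound a different quantity, the expected product of Jacobians along a whole run. This requires the probability of staying to cancel the expansion with no loss in the exponential rate.

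**Noise and sensitivity.** Lemma 2 uses the likelihood ratio method [6]. Its advantage over pathwise derivatives in long unrolled computations was observed in [12, 14]. Stability bounds for Langevin dynamics [13] add noise to the variable that sees the data. We add none to the outer update, which is the only place where validation data enter. The telescoping in Appendix A.1 is standard in the perturbation theory of Markov chains [15]. Our lower bound combines a horseshoe [16] with the rescaling used in lower bounds for nonconvex optimization [2].

## 6 Conclusion

An inverse-polynomial perturbation of the inner iterates changes the worst-case dependence of the UD generalization bound from $\exp(\Theta(K))$ to $\exp(\tilde\Theta(K^{3/4}))$ for inner GD.

Several limitations remain. The improvement is asymptotic in $K$, and we have neither optimized the constants nor run experiments. The upper and lower bounds on $\log\Gamma$ differ by a logarithm. For inner SGD at a constant learning rate, our bound is still exponential. Finally, we redraw the inner randomness at each outer step, and the proof does not cover reusing a single draw.

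## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Fix $S^{tr}$. We vary $\lambda$ while holding the *trajectory* $\omega$ fixed, and account separately for the change in its law. For a unit vector $e$, let $\partial_e$ be the derivative in $\lambda$ along $e$ at fixed $\omega$.

**Lemma 1.** $\|G\|\le B(1+B\tau)\mathcal E$ *and* $\|\partial_eG\|\le B(1+B\tau)^2\mathcal E$.

*Proof.* Equation (3) gives $\|J\|\le B\tau\mathcal E$, which implies the first bound. Next,

$$\partial_eJ=-\eta\sum_{k<K}A_{K:k+1}\,\partial_e\nabla^2_{\theta\lambda}\varphi_{j_k}-\eta\sum_{k<l<K}A_{K:l+1}(\partial_eA_l)A_{l:k+1}\nabla^2_{\theta\lambda}\varphi_{j_k}.$$

Since $\|\partial_eA_l\|\le\eta B$, we get $\|\partial_eJ\|\le(B\tau+B^2\tau^2)\mathcal E$. Finally, $\|\partial_eG\|\le B(1+\|J\|+\|\partial_eJ\|)$. ∎

Put $V=B\eta\sqrt K/\sigma$ and

$$X=-\frac\eta\sigma\sum_{k<K}\big\langle\xi_{k+1},\nabla^2_{\theta\lambda}\varphi_{j_k}(\lambda,\theta_k)e\big\rangle.$$

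**Lemma 2.** *Let $\lambda(s)=\lambda+se$ trace a segment in $\Lambda$. Let $U(s,\omega)$ be bounded and Lipschitz in $s$, uniformly in $\omega$. Then $s\mapsto\mathbb E_{\lambda(s)}U$ is absolutely continuous, and for any deterministic $b(s)$,*

$$\frac{d}{ds}\mathbb E_{\lambda(s)}U=\mathbb E_{\lambda(s)}\big[\partial_sU+(U-b(s))X\big]\quad\text{a.e.}$$

*Moreover, $\mathbb E_\lambda|X|\le V$ and $\mathbb E_\lambda[\mathcal E|X|]\le2V\sqrt{1+B\tau}\,M$.*

*Proof.* The summands of $X$ are conditionally centered Gaussians of variance at most $V^2/K$. Hence $\mathbb EX=0$, $\mathbb EX^2\le V^2$ and $\mathbb Ee^{tX}\le e^{t^2V^2/2}$.

Given $\bar\theta_0$ and the indices, the density of $(\theta_0,\dots,\theta_K)$ depends on $\lambda$ only through the factor

$$\exp\Big(-\frac1{2\sigma^2}\sum_{k<K}\big\|\theta_{k+1}-\theta_k+\eta\nabla_\theta\varphi_{j_k}(\lambda,\theta_k)\big\|^2\Big).$$

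Its logarithmic derivative along $e$ is $X$. The product rule and Fubini's theorem give the formula with $b=0$. We may subtract $b(s)$ because $\mathbb EX=0$.

For the last claim, let $\tilde{\mathbb E}$ be expectation under the law reweighted by $\mathcal E/\mathbb E_\lambda\mathcal E$. By (4), this weight is at most $e^{B\tau}$. Jensen's inequality gives, for $t>0$,

$$t\,\tilde{\mathbb E}|X|\le\log\tilde{\mathbb E}e^{t|X|}\le B\tau+\log2+t^2V^2/2.$$

Optimizing over $t$ yields $\tilde{\mathbb E}|X|\le2V\sqrt{1+B\tau}$. ∎

*Proof of Theorem 1.* For a Lipschitz function $f:\Lambda\to[0,1]$, define

$$(Q_t^zf)(\lambda)=\mathbb E_\lambda f\big(\Pi_\Lambda(\lambda-\alpha_tG(\lambda,\omega,z))\big).$$

Apply Lemma 2 with $U$ equal to the integrand and $b(s)=f(\lambda(s))$. The projection is nonexpansive, so

$$|\partial_sU|\le\mathrm{Lip}(f)\,(1+\alpha_t\|\partial_eG\|),\qquad |U-b(s)|\le\mathrm{Lip}(f)\,\alpha_t\|G\|.$$

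Lemmas 1 and 2 then give

$$\mathrm{Lip}(Q_t^zf)\le\big(1+\alpha_tB(1+2V)(1+B\tau)^2M\big)\mathrm{Lip}(f)\le(1+\alpha_t\Gamma)\,\mathrm{Lip}(f). \tag{7}$$

Lemma 1 also gives, for any $z,z'$,

$$\|Q_t^zf-Q_t^{z'}f\|_\infty\le\min\{1,\ 2\alpha_tB(1+B\tau)M\,\mathrm{Lip}(f)\}. \tag{8}$$

Fix a test point $z$ and take $f(\lambda)=\mathbb E_\lambda\ell(\lambda,\theta_K,z)$. By Lemma 2, $\mathrm{Lip}(f)\le B+V$. Let $Q_t=\frac1m\sum_iQ_t^{z_i}$, and define $Q_t'$ likewise from $S'^{val}$. The quantity in Definition 1 is the value at $\lambda_0$ of

$$Q_1\cdots Q_Tf-Q_1'\cdots Q_T'f=\sum_{t=1}^TQ_1'\cdots Q_{t-1}'(Q_t-Q_t')Q_{t+1}\cdots Q_Tf.$$

The operators $Q_k$ and $Q_k'$ preserve the range $[0,1]$ and do not increase the supremum norm. Also, $Q_t-Q_t'=\frac1m(Q_t^{z_i}-Q_t^{z_i'})$, where $i$ is the changed index. Now (7), (8) and $2B(1+B\tau)M(B+V)\le\Gamma$ prove (5).

Suppose $\alpha_t\le c/t$ and put $a=c\Gamma$. The $t$-th summand in (5) is at most $\psi(t)$, where

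$$\psi(x)=\min\{1,aT^ax^{-1-a}\}.$$

This function is nonincreasing, and its two branches meet at $t_0=a(T/a)^\kappa$. Therefore

$$m\beta\le\int_0^\infty\psi=\frac{t_0}\kappa=\kappa^{-\kappa}(1-\kappa)^{-(1-\kappa)}T^\kappa\le2T^\kappa.$$

If $a\le1$, then $t_0\le T$ and $m\beta\le\int_0^T\psi=t_0/\kappa-1$, which is (6). ∎

### A.2 Proof of Theorem 2

Fix $S^{tr}$ and $\lambda$. All derivatives below are in $\theta$. Set

$$\iota=\log(eK/\sigma),\qquad W=1+v^2\eta\tau,\qquad h=(\tau/W)^{1/4}.$$

Since $\tau/h\le\tau^{3/4}+\sqrt v\,\eta^{1/4}\tau$, it suffices to prove $\log\mathbb E\mathcal E\le C\iota\tau/h$.

Let $C_0\ge1$ be a large constant depending on $B$. If $h\le C_0\iota$, the claim follows from (4). So assume $h>C_0\iota\ge1$. Then

$$\tau\ge h^4,\qquad v^2\eta\le h^{-4},\qquad\sqrt{\tau W}=\tau/h^2\ge1.$$

Put $q=\lceil h/\eta\rceil$ and $r=1/(36Bh)$. Note that $h\le q\eta\le2h$.

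**Blocks.** Let $\mathcal F_k$ be generated by $\bar\theta_0$ and $(\xi_i,j_i)_{i<k}$. Then $\bar\theta_k$ is $\mathcal F_k$-measurable, while $(\xi_k,j_k)$ is independent of $\mathcal F_k$.

We divide the steps $0,\dots,K-1$ into consecutive blocks. For a block starting at step $a$, define

$$H=\nabla^2\Phi(\bar\theta_a),\qquad F=I-\eta H,\qquad\phi=\max\{1,\|F\|\}\le2,$$

$$D_k=\eta\sum_{i=a}^{k-1}\big(\nabla^2\varphi_{j_i}(\bar\theta_a)-H\big).$$

Call step $k$ *regular* if $\|\theta_k-\bar\theta_a\|\le r$ and $\|D_{k+1}\|\le r$. The block ends with its first irregular step, its $q$-th step, or step $K-1$, whichever comes first. The starting steps of the blocks are stopping times.

Let $u$ be the number of regular steps in the block. The matrix $F$ is positive semidefinite, so when $\phi>1$ we can choose a unit vector $w$ with $Fw=\phi w$.

**Lemma 3.** *Suppose steps $a,\dots,k-1$ of a block are regular. Let $\tilde A_i=I-\eta\tilde H_i$, where $\tilde H_i$ is any average of $\nabla^2\varphi_{j_i}$ over points within distance $r$ of $\bar\theta_a$. Then, for $a\le i\le k$,*

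$$\|\tilde A_{k-1}\cdots\tilde A_i\|\le5\phi^{k-i}.$$

*If $\phi>1$, then also $\|\tilde A_{k-1}\cdots\tilde A_aw\|\ge\frac25\phi^{k-a}$.*

*Proof.* Expanding the products gives

$$(I+D_{i+1})\tilde A_i-F(I+D_i)=\eta\big(\nabla^2\varphi_{j_i}(\bar\theta_a)-\tilde H_i\big)-\eta D_{i+1}\tilde H_i+\eta HD_i.$$

The right side has norm at most $3\eta Br$. We also have $\|I+D_i\|\le3/2$ and $\|(I+D_i)^{-1}\|\le2$. Thus

$$\tilde A_i=(I+D_{i+1})^{-1}(F+E_i)(I+D_i),\qquad\|E_i\|\le6\eta Br\le\frac1{3q}.$$

A product of $l\le q$ matrices $F+E_i$ differs from $F^l$ by at most

$$\Big(\phi+\frac1{3q}\Big)^l-\phi^l\le(e^{1/3}-1)\phi^l\le\tfrac25\phi^l.$$

The factors $I+D_i$ telescope. The upper bound follows from $2\cdot\frac75\cdot\frac32\le5$. The lower bound follows from $D_a=0$ and $\frac23\cdot\frac35=\frac25$. ∎

The two products in Definition 2 meet each block in at most two disjoint intervals. A block has at most one irregular step, and $\|A_k\|\le2$. Indexing the blocks by $b$, Lemma 3 therefore gives

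$$\mathcal E\le\prod_b50\,\phi_b^{u_b}.$$

**Lemma 4.** *For a block starting at $a$, we have $\mathbb E[\phi^u\mid\mathcal F_a]\le2K/\sigma$.*

*Proof.* We may assume $\phi>1$. Condition further on all indices, on $(\xi_i)_{i>a}$, and on the component of $\xi_a$ orthogonal to $w$. The matrices $D_k$ are now fixed. The only remaining randomness is $\langle\theta_a,w\rangle$, whose density is at most $1/\sigma$.

Let $l\ge1$. Suppose two values of this coordinate, at distance $s$, both give $u\ge l$. The two trajectories stay within distance $r$ of $\bar\theta_a$ through step $a+l-1$. Their difference evolves by matrices $\tilde A_i$ as in Lemma 3, obtained by averaging Hessians along the segments that join them. Hence

$$\tfrac25s\,\phi^{l-1}\le2r,\qquad\text{so}\qquad s\le10r\phi^{-l}\le\phi^{-l}.$$

The values giving $u\ge l$ thus form a set of diameter at most $\phi^{-l}$, and $\mathbb P(u\ge l\mid\mathcal F_a)\le\phi^{-l}/\sigma$. It follows that

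$$\mathbb E[\phi^u\mid\mathcal F_a]\le1+\sum_{l=1}^K\phi^l\,\mathbb P(u\ge l\mid\mathcal F_a)\le1+K/\sigma\le 2K/\sigma.\qquad∎$$

**Lemma 5.** *There is $C_1=C_1(B)$ such that, with probability at least $1-3e^{-\gamma_\varphi\tau}$, there are at most $N_0=\lceil C_1\tau/h\rceil$ blocks.*

*Proof.* Write $g_k=\nabla\Phi(\theta_k)$ and $\zeta_k=\nabla\varphi_{j_k}(\theta_k)-g_k$. We exclude three events, each of probability at most $e^{-\gamma_\varphi\tau}$.

*Gaussian noise.* A standard Gaussian vector in $\mathbb R^{pK}$ has norm above $\sqrt{pK}+\sqrt{2t}$ with probability at most $e^{-t}$ [10]. Since $\gamma_\varphi\tau\le K$, outside the first event we have

$$\sum_{k<K}\sigma\|\xi_k\|\le\sigma\sqrt K\big(\sqrt{pK}+\sqrt{2K}\big)\le3.$$

*Descent.* Smoothness and $\eta\gamma_\varphi\le1$ give

$$\Phi(\bar\theta_{k+1})\le\Phi(\bar\theta_k)+B\sigma\|\xi_k\|-\frac\eta2\|g_k\|^2+Y_k+\frac{B\eta^2v^2}2,$$

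where $Y_k=-\eta(1-\eta\gamma_\varphi)\langle g_k,\zeta_k\rangle$. Given $\mathcal F_k$ and $\xi_k$, the variable $Y_k$ is centered and bounded by $\eta v\|g_k\|$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(t\sum_kY_k-\frac{t^2\eta^2v^2}2\sum_k\|g_k\|^2\Big)\le1.$$

Take $t=1/(2\eta v^2)$ and apply Markov's inequality. Outside the second event,

$$\sum_kY_k\le\frac\eta4\sum_k\|g_k\|^2+2Bv^2\eta\tau.$$

This also holds trivially if $v=0$. Summing the descent inequality and using Cauchy–Schwarz, we obtain

$$\eta\sum_{k<K}\|g_k\|^2\le20BW,\qquad\sum_{k<K}\big(\eta\|g_k\|+\sigma\|\xi_k\|\big)\le\sqrt{20B\tau W}+3\le\frac{C\tau}{h^2}. \tag{9}$$

*Sampling noise.* Call a block with first step $a$ and last step $k$ *noisy* if

$$\|D_{k+1}\|>r\qquad\text{or}\qquad\Big\|\eta\sum_{i=a}^{k-1}\zeta_i\Big\|>r/2.$$

If $v=0$, no block is noisy. Otherwise we use the matrix Azuma inequality [17, Theorem 7.1]: a sum of at most $q$ symmetric $p'\times p'$ martingale differences, each of norm at most $\varrho$, has norm above $t$ with probability at most $2p'\exp(-t^2/(8q\varrho^2))$. By symmetric dilation, it also covers vectors in $\mathbb R^p$, with $p'=p+1$.

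A union bound over $k$ shows that, given $\mathcal F_a$, the block is noisy with probability at most

$$4K(p+1)\exp\Big(-\frac{r^2}{32q\eta^2v^2}\Big)\le8e^{2\iota}\exp\Big(-\frac{h}{64\,(36B)^2}\Big)\le e^{-c_0h}.$$

Here $c_0=1/(128(36B)^2)$, and the last step holds once $C_0$ is large.

Whether a block is noisy is known when the next block starts. So at least half of the first $N_0$ blocks are noisy with probability at most

$$2^{N_0}e^{-c_0hN_0/2}\le e^{-c_0hN_0/4}\le e^{-\gamma_\varphi\tau},$$

provided $C_0$ is large and $C_1\ge4B/c_0$. This is the third event.

*Counting.* A block that is not noisy is of one of three kinds.

- It has $q$ steps. There are at most $K/q\le\tau/h$ such blocks.
- It is the final block.
- Its last step has $\|\theta_k-\bar\theta_a\|>r$. Since
$$\theta_k-\bar\theta_a=\sigma\sum_{i=a}^k\xi_i-\eta\sum_{i=a}^{k-1}(g_i+\zeta_i),$$
the block contributes at least $r/2$ to the second sum in (9). There are at most $C\tau/(h^2r)\le C'\tau/h$ such blocks.

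In total, at most $C_2\tau/h$ blocks are not noisy, for some $C_2=C_2(B)$. Choose $C_1\ge2C_2$. If there were more than $N_0$ blocks, at least half of the first $N_0$ would be noisy, which we have excluded. ∎

*Proof of Theorem 2.* Assign the factor 1 to blocks that do not exist. Lemma 4 and successive conditioning give

$$\mathbb E\prod_{b\le N_0}50\phi_b^{u_b}\le(100K/\sigma)^{N_0}.$$

When there are more than $N_0$ blocks, we use (4) and Lemma 5 instead. Thus

$$\mathbb E\mathcal E\le(100K/\sigma)^{N_0}+3.$$

Since $\tau/h\ge1$, the logarithm of the right side is at most $C\iota\tau/h$. ∎

## B Construct Worst Cases

### B.1 Proof of Proposition 1

Take $\Lambda=[-1,1]$, $\lambda_0=\bar\theta_0=0$, $z$ uniform on $\{-1,1\}$, and

$$\varphi_i=\cos(\theta+\lambda),\qquad\ell=(1+z\sin\theta)/2.$$

At $\lambda=0$, all inner iterates vanish. Their derivatives in $\lambda$ satisfy $J_{k+1}=(1+\eta)J_k+\eta$ with $J_0=0$, so $J=(1+\eta)^K-1$.

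For small $\alpha$, we have $\lambda_1=-\alpha z_{i_1}J/2$. The unused validation samples contribute zero to the gap, so

$$\mathrm{gap}=-\frac1{2m}\mathbb E\big[z_{i_1}\sin\theta_K(\lambda_1)\big]=\frac{\alpha J^2}{4m}+o(\alpha).\qquad∎$$

### B.2 Proof of Theorem 3

Two coordinates of $\theta$ will be stretched and folded $\Theta(\tau^{3/4})$ times, while the remaining coordinate serves as a clock. Below, $o(1)$ refers to $\tau\to\infty$, uniformly in $\lambda$, $\eta$ and $\sigma$. Note that $K\ge\tau$.

**Step 1: a fold.** Let $\delta=1/100$, $w=(x,y)$ and $Q=[-1,1]\times[-\delta^2,\delta^2]$. Define

$$U_0=-2\lambda x,\qquad U_1=-2\delta y\cos\pi x,\qquad U_2=\tfrac12\log(1/\delta)\,(3x^2-y^2),$$

and $U_{i+2}(x,y)=U_i(y,x)$ for $i\ge1$.

Run the flow $\dot w=-\nabla U_1$ for unit time from $(x_0,y_0)\in Q$. Along it, $|y|\le3\delta$ and $|x-x_0|\le6\pi\delta^2$. At the end,

$$|y/\delta-2\cos\pi x_0|\le\delta+12\pi^2\delta^2<0.1.$$

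The unit-time flow of $U_2$ is $(x,y)\mapsto(\delta^3x,y/\delta)$. So the two flows in succession end at a point $(x',y')$ with

$$|x'|\le2\delta^3,\qquad|y'-2\cos\pi x_0|\le0.1. \tag{10}$$

These orbits stay in $[-3,3]^2$. From now on, each $U_i$ is multiplied by a fixed smooth, compactly supported cutoff that equals 1 on $[-4,4]^2$.

**Step 2: the inner loss.** Let $\Lambda=[-2,2]$, $\epsilon=\tau^{-1/4}$ and $N=2\lfloor\tau^{3/4}/16\rfloor$. Fix a smooth $\chi\ge0$ with support in $[1/4,3/4]$ and integral 1. Put

$$U(\lambda,s,w)=\sum_{i=0}^{2N}\chi(s-i)\,U_i.$$

Choose a smooth nondecreasing $\rho$ with $\rho(s)=s$ on $[-1,2N+2]$ and $\rho'=0$ outside $[-2,2N+3]$. Its first three derivatives can be bounded by an absolute constant.

For a large absolute constant $a$, write $\theta=\epsilon\,(as,x,y)$. Take $\bar\theta_0=0$ and let every $\varphi_i$ equal

$$\varphi(\lambda,\theta)=\epsilon^3\big(-a^2\rho(s)+U(\lambda,s,w)\big).$$

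Each derivative in $\theta$ costs at most a factor $1/\epsilon$, and $\epsilon^3N\le1$. So Assumption 2 holds with an absolute constant $B$.

**Step 3: the inner dynamics.** Apart from the noise, an inner step is

$$s\leftarrow s+\eta\epsilon\big(\rho'(s)-a^{-2}\partial_sU\big),\qquad w\leftarrow w-\eta\epsilon\,\nabla_wU.$$

For large $\tau$, the event $\max_{k\le K}\|\xi_k\|\le\sqrt K$ has probability at least $1/2$. Fix a noise sequence in this event. Each perturbation of $(s,w)$ then has size at most $K^{-3/2}/\epsilon=o(\eta\epsilon)$, and their total size is $o(1)$.

For large $a$, each step with $-1\le s\le2N+2$ increases $s$ by an amount between $\eta\epsilon/2$ and $2\eta\epsilon$. Since $K\eta\epsilon=\tau^{3/4}\ge8N$, the clock passes $2N+1$ before step $K$.

Until then, the polygon through the points $(s_k,w_k)$ is the graph of a function $w_\lambda(s)$. This function is continuous in $\lambda$ and satisfies, away from the vertices,

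$$w_\lambda'(s)=-\nabla_wU(\lambda,s,w_\lambda(s))+O(a^{-2})+o(1).$$

The field $\nabla_wU$ is bounded and Lipschitz, with absolute constants that do not depend on $a$. By Grönwall's inequality, we can fix $a$ and then $\tau_0$ so that the following holds. On every window of length at most 2, the function $w_\lambda$ stays within $\delta^2/2$ of the exact solution started from the same point. On $[i,i+1]$, that exact solution performs the unit-time flow of $U_i$.

For $s\ge2N+3/4$, the function $U$ vanishes and the drift of $s$ is nonnegative. So after the clock passes $2N+1$, only the noise moves $w$, and

$$w_K=w_\lambda(2N+1)+o(1).$$

**Step 4: counting folds.** Let $Q_j=Q$ for even $j$. For odd $j$, let $Q_j$ be $Q$ with its coordinates exchanged. Call a closed interval $I\subseteq[-1,1]$ a *$j$-crossing* if $w_\lambda(2j+1)\in Q_j$ for all $\lambda\in I$, and its coordinate along the long side of $Q_j$ equals $-1$ at one end of $I$ and $1$ at the other.

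A 0-crossing exists, because $w_\lambda(1)$ is within $\delta^2$ of $(2\lambda,0)$ for $|\lambda|\le1$.

Let $I$ be a $j$-crossing with $j<N$. By (10) and Step 3, the point $w_\lambda(2j+3)$ has three properties relative to $Q_{j+1}$.

- Its short coordinate has absolute value at most $2\delta^3+\delta^2/2\le\delta^2$ throughout $I$.
- Its long coordinate is below $-1$ at both ends of $I$.
- Its long coordinate is above $1$ at a point of $I$ where the previous long coordinate vanishes.

By continuity, $I$ contains two disjoint $(j+1)$-crossings. Hence there are $2^N$ disjoint $N$-crossings.

Since $N$ is even, the long coordinate of $Q_N$ is $x$. Let $\theta_K^{(2)}=\epsilon x_K$ be the second coordinate of $\theta_K$. Then $\sin\theta_K^{(2)}$ changes by at least $\epsilon$ across each $N$-crossing. Let $Y(\lambda)$ be its derivative in $\lambda$ at fixed noise. With probability at least $1/2$,

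$$\int_{-1}^1|Y(\lambda)|\,d\lambda\ge2^N\epsilon.$$

So some $\lambda_0\in[-1,1]$ has $\mathbb E|Y(\lambda_0)|\ge2\mu_0$, where $\mu_0=2^N\epsilon/8\ge1$.

Write $Y=Y(\lambda_0)$. By (3) and (4), $|Y|\le B\tau e^{B\tau}\le e^{2B\tau}$. Consequently

$$\int_{\mu_0}^{e^{2B\tau}}\mathbb P(|Y|>\mu)\,d\mu\ge\mu_0,$$

and some $\mu\ge\mu_0$ satisfies

$$\mu\,\mathbb P(|Y|>\mu)\ge\frac{\mu_0}{2B\tau}. \tag{11}$$

**Step 5: the outer loss.** Let $z$ be uniform on $\{0,1\}$ and let $\alpha=4/\mu$. Consider the two losses

$$\ell_\pm=\tfrac12+z\,f_\pm(\lambda,\theta),\qquad f_\pm=\tfrac14\sin\theta^{(2)}\pm\tfrac1{36}(\lambda-\lambda_0)^2.$$

Both satisfy Assumption 1. Both have hypergradient $zY/4$ at $\lambda_0$, so one outer step produces the same output for either sign. If $z_{i_1}=0$, then $\lambda_1=\lambda_0$. If $z_{i_1}=1$ and $|Y|>\mu$, then $|\lambda_1-\lambda_0|\ge1$.

The output is independent of the unused validation samples. Evaluating $f_\pm$ at the output therefore gives

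$$\mathrm{gap}_\pm=\frac1{4m}\big(\mathbb E[f_\pm\mid z_{i_1}=0]-\mathbb E[f_\pm\mid z_{i_1}=1]\big).$$

Subtracting the two gaps,

$$\mathrm{gap}_--\mathrm{gap}_+=\frac{\mathbb E[(\lambda_1-\lambda_0)^2\mid z_{i_1}=1]}{72m}\ge\frac{\mathbb P(|Y|>\mu)}{72m}.$$

The quantities $m\cdot\mathrm{gap}_\pm$ do not depend on $m$. By (11), one of the two signs thus gives, for every $m$,

$$|\mathrm{gap}|\ge\frac{\mathbb P(|Y|>\mu)}{144m}\ge\frac{\alpha}{m}\cdot\frac{\mu_0}{1152B\tau}.$$

Finally, $\alpha\le4/\mu_0$ and $\log\mu_0=(\tfrac18\log2+o(1))\,\tau^{3/4}$. The theorem follows with $c_1=1/20$ once $\tau_0$ is large. ∎
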